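# A direct proof of sufficient optimality conditions for a Mayer problem with second order differential inclusions and viability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Çiçek and Mahmudov proved that an Euler–Lagrange inclusion and a transversality condition, together with an argmaximum condition and a qualification condition, are sufficient for optimality in a convex Mayer problem with second order differential inclusions and viability constraints. We prove their theorem from the definitions by differentiating one scalar function. The proof uses no Hamiltonian, conjugate function or dual problem, and it needs neither the argmaximum condition nor the qualification condition. Their nonconvex theorem follows when each constraint set, translated by the reference point, lies in the closure of its cone of tangent directions. An example shows that it can fail without this assumption.

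**Key words:** Second order differential inclusions, Mayer problem, viability constraints, dual cone, locally adjoint mapping

## 1. Introduction

Viability theory concerns dynamical systems whose state must stay in a prescribed set [1]. The existence of viable solutions of second order inclusions is treated, for instance, in [2]. Mahmudov [8] studies optimization and duality for such inclusions with an endpoint constraint. Çiçek and Mahmudov [3] constrain both the position and the velocity. They find the form of the optimality conditions by discrete approximation, and their main result [3, Theorem 5.1] is that these conditions are sufficient in the convex case.

The proof in [3] passes from the locally adjoint mapping (LAM) to the Hamiltonian, eliminates the Hamiltonian by an argmaximum condition, and integrates by parts. Mahmudov follows the same route for higher order inclusions in [6, Theorem 3.1] and [7, Theorem 3.1]. In the duality theorems of those papers he also works with the graph of the mapping, through its support function and Young's inequality.

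The underlying idea, to pair an adjoint arc with the difference of two trajectories, is classical. It appears in the sufficiency theorem of Mangasarian [9] and in that of Leitmann and Stalford [4], which needs no convexity. Rockafellar obtains the sufficiency of the Euler–Lagrange and transversality inclusions for first order convex problems by conjugate duality [10], and treats state constraints in [11].

We use this idea too and claim no new optimality principle. Our contribution is to remove the intermediate constructions. The Euler–Lagrange inclusion, read directly from the definition of a dual cone, says that a certain scalar function has a nonnegative derivative. The transversality condition says that the final value of this function is at most the difference of the costs. These two facts prove the theorem.

The paper is arranged as follows. Section 2 contains the definitions. In Section 3 we prove the main theorem, apply it to a semilinear problem, and then treat the nonconvex case. The discrete results of [3] play no part in the proof and are not considered.

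Let $F:\mathbb R^{2n}\rightrightarrows\mathbb R^n$ be a multivalued mapping and $\varphi:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$ a proper function. Let $M,N\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^{2n}$. The problem is

$$\text{minimize}\quad \varphi\big(x(b),x'(b)\big),\tag{1.1}$$

$$x''(t)\in F\big(x(t),x'(t)\big),\quad\text{a.e. }t\in[a,b],\tag{1.2}$$

$$x(t)\in M,\quad x'(t)\in N,\quad\text{a.e. }t\in[a,b],\tag{1.3}$$

$$x(a)=\alpha_0,\quad x'(a)=\beta_0,\quad \big(x(b),x'(b)\big)\in Q.\tag{1.4}$$

A trajectory $x(\cdot)$ is *feasible* if $x$ and $x'$ are absolutely continuous and (1.2)–(1.4) hold. The problem is *convex* if $\varphi$, $M$, $N$, $Q$ and the set $\operatorname{gph}F=\{(x,u,v)\mid v\in F(x,u)\}$ are convex.

## 2. Preliminaries

For a set $A$ and a point $z\in A$, the dual of $\operatorname{cone}(A-z)$ is

$$K_A^*(z)=\{z^*\mid \langle z^*,z_1-z\rangle\ge0\ \text{ for all }z_1\in A\}.\tag{2.1}$$

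The LAM of $F$ at $(x,u,v)\in\operatorname{gph}F$ is

$$F^*\big(v^*;(x,u,v)\big)=\{(x^*,u^*)\mid (x^*,u^*,-v^*)\in K^*_{\operatorname{gph}F}(x,u,v)\}.\tag{2.2}$$

The subdifferential of $\varphi$ at a point $z$ where $\varphi$ is finite is

$$\partial\varphi(z)=\{z^*\mid \varphi(z_1)-\varphi(z)\ge\langle z^*,z_1-z\rangle\ \text{ for all }z_1\in\mathbb R^{2n}\},\tag{2.3}$$

and $\partial\varphi(z)=\emptyset$ at other points. For convex data these are exactly the definitions of [3, 5]. We use the same formulas for arbitrary data.

## 3. Main results

The following theorem contains [3, Theorem 5.1].

**Theorem 3.1** *Let $\tilde x(\cdot)$ be feasible in problem (1.1)–(1.4). Suppose that there are functions $x^*,v^*:[a,b]\to\mathbb R^n$, with $x^*$, $x^{*\prime}$ and $v^*$ absolutely continuous, such that*

(i) $\big(x^{*\prime\prime}(t)+v^{*\prime}(t),\,v^*(t)\big)\in F^*\big(x^*(t);(\tilde x(t),\tilde x'(t),\tilde x''(t))\big)+K_M^*(\tilde x(t))\times K_N^*(\tilde x'(t))$ *for a.e.* $t\in[a,b]$,

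(ii) $\big(x^{*\prime}(b)+v^*(b),\,-x^*(b)\big)\in\partial\varphi(\tilde x(b),\tilde x'(b))-K_Q^*(\tilde x(b),\tilde x'(b))$,

*where the sets on the right are given by (2.1)–(2.3). Then $\tilde x(\cdot)$ is optimal.*

**Proof** Let $x(\cdot)$ be feasible, and put $y=x-\tilde x$ and

$$w=\langle x^{*\prime}+v^*,y\rangle-\langle x^*,y'\rangle.$$

The function $w$ is absolutely continuous, and $w(a)=0$ by (1.4). In the product rule the two terms $\langle x^{*\prime},y'\rangle$ cancel, so that almost everywhere

$$w'=\big\langle (x^{*\prime\prime}+v^{*\prime},\,v^*,\,-x^*),\ (y,y',y'')\big\rangle.$$

By (i) and (2.2), the first triple is the sum of a vector in $K^*_{\operatorname{gph}F}(\tilde x,\tilde x',\tilde x'')$ and a vector in $K_M^*(\tilde x)\times K_N^*(\tilde x')\times\{0\}$. Since $x(\cdot)$ satisfies (1.2) and (1.3), each of them has nonnegative inner product with $(y,y',y'')$ by (2.1). Hence $w'\ge0$ almost everywhere, and $w(b)\ge0$.

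By (ii), the vector $\big(x^{*\prime}(b)+v^*(b),-x^*(b)\big)+q^*$ belongs to $\partial\varphi(\tilde x(b),\tilde x'(b))$ for some $q^*\in K_Q^*(\tilde x(b),\tilde x'(b))$. Since $(x(b),x'(b))\in Q$, definitions (2.3) and (2.1) give

$$\varphi(x(b),x'(b))-\varphi(\tilde x(b),\tilde x'(b))\ \ge\ w(b)+\big\langle q^*,(y(b),y'(b))\big\rangle\ \ge\ 0.\qquad\square$$

**Remark 3.2** Besides (i) and (ii), the theorem in [3] assumes convexity, a qualification condition on $K_Q^*$ and $K^*_{M\times N}$, and the argmaximum condition

$$\langle x^*(t),\tilde x''(t)\rangle=H_F\big(\tilde x(t),\tilde x'(t),x^*(t)\big)\quad\text{a.e.},\tag{3.1}$$

where $H_F(x,u,v^*)=\sup\{\langle v,v^*\rangle\mid v\in F(x,u)\}$ is the Hamiltonian. None of these was used above. Convexity serves only to identify (2.1) with the dual of the cone of tangent directions. Condition (3.1) follows from (i): test the dual cone in (2.2) on the points $(\tilde x(t),\tilde x'(t),v)$ of the graph.

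The two Hamiltonian steps in [3] undo each other. The first takes a supremum over $v$ in the inequality that defines the LAM, and the second uses (3.1) to return to a single $v$. We omit both, together with the theorem relating the LAM to the subdifferential of $H_F$. The six boundary terms produced in [3] by integration by parts add up to $w(b)-w(a)$, so one product rule replaces that computation. In contrast with the duality arguments of [6, 7, 10], there is no dual functional to construct and no equality case of Young's inequality to check.

**Example 3.3** Consider the semilinear problem of [3, Example 5.2]:

$$\begin{gathered}\text{minimize }\ \varphi(x(b)),\\ x''(t)\in Ax(t)+BU,\quad f(x(t))\le0,\quad x(a)=\alpha_0,\quad x'(a)=\beta_0.\end{gathered}\tag{3.2}$$

Here $\varphi,f:\mathbb R^n\to\mathbb R$ are convex, $\varphi$ is differentiable, $A$ and $B$ are $n\times n$ and $n\times r$ matrices, and $U\subseteq\mathbb R^r$.

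**Corollary 3.4** *Let $\tilde x(\cdot)$ be feasible in (3.2), with $\tilde x''=A\tilde x+B\tilde u$ and $\tilde u(t)\in U$ almost everywhere. Suppose that $x^*$ and $x^{*\prime}$ are absolutely continuous, that $x^{*\prime}(b)=\varphi'(\tilde x(b))$ and $x^*(b)=0$, and that for a.e. $t$ there is $\lambda(t)\ge0$ with*

$$x^{*\prime\prime}(t)\in A^*x^*(t)-\lambda(t)\,\partial f(\tilde x(t)),\qquad \lambda(t)f(\tilde x(t))=0,$$

$$\langle B\tilde u(t),x^*(t)\rangle=\max_{u\in U}\langle Bu,x^*(t)\rangle.$$

*Then $\tilde x(\cdot)$ is optimal.*

**Proof** Take $F(x,x')=Ax+BU$, $M=\{x\mid f(x)\le0\}$, $N=\mathbb R^n$, $Q=\mathbb R^{2n}$ and $v^*=0$. For $x_1\in\mathbb R^n$ and $u\in U$ we have

$$\langle A^*x^*,x_1-\tilde x\rangle-\langle x^*,Ax_1+Bu-\tilde x''\rangle=\langle x^*,B\tilde u-Bu\rangle\ge0,$$

so $(A^*x^*,0)\in F^*(x^*;(\tilde x,\tilde x',\tilde x''))$. For $g\in\partial f(\tilde x)$ and $x_1\in M$ we have

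$$\langle-\lambda g,x_1-\tilde x\rangle\ge\lambda\big(f(\tilde x)-f(x_1)\big)\ge0,$$

so $-\lambda g\in K_M^*(\tilde x)$. This gives (i) of Theorem 3.1, and the conditions at $b$ give (ii). $\square$

The conditions $x^*(b)=0$ and $\lambda f(\tilde x)=0$ are not listed in [3, Corollary 5.3]. To see that the first cannot be omitted, take $n=r=1$, $[a,b]=[0,1]$, $A=0$, $B=1$, $U=[-1,1]$, $f\equiv-1$ and $\varphi(x)=x$. Then $x^*(t)=1+t$, $\lambda\equiv0$ and $\tilde u\equiv1$ satisfy all the other conditions, yet this control maximizes $x(1)$.

We turn to the nonconvex result [3, Theorem 5.4]. There the LAM is defined through the Hamiltonian. At a point $(x,u,v)\in\operatorname{gph}F$ with $\langle v,v^*\rangle=H_F(x,u,v^*)$, it is the set $\widehat F^*(v^*;(x,u,v))$ of pairs $(x^*,u^*)$ such that

$$H_F(x_1,u_1,v^*)-H_F(x,u,v^*)\le\langle x^*,x_1-x\rangle+\langle u^*,u_1-u\rangle\quad\text{for all }(x_1,u_1)\in\mathbb R^{2n}.\tag{3.3}$$

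The constraint sets enter through cones of tangent directions. Such a cone $T_A(z)$ is a convex cone, each of whose elements $\bar z$ satisfies $z+s\bar z+o(s)\in A$ as $s\downarrow0$. We write $T_A^*(z)$ for its dual.

**Theorem 3.5** *Let $\tilde x(\cdot)$ be feasible in the possibly nonconvex problem (1.1)–(1.4). Let $x^*$, $x^{*\prime}$ and $v^*$ be absolutely continuous. Suppose that (3.1) holds, and that (i) and (ii) of Theorem 3.1 hold with $\widehat F^*,T_M^*,T_N^*,T_Q^*$ in place of $F^*,K_M^*,K_N^*,K_Q^*$. Suppose also that*

$$A-z\subseteq\overline{T_A(z)}\tag{3.4}$$

*for $(A,z)=(Q,(\tilde x(b),\tilde x'(b)))$ and, for a.e. $t$, for $(A,z)=(M,\tilde x(t))$ and $(A,z)=(N,\tilde x'(t))$. Then $\tilde x(\cdot)$ is optimal.*

**Proof** If $\langle v,v^*\rangle=H_F(x,u,v^*)$ and $v_1\in F(x_1,u_1)$, then $\langle v^*,v_1-v\rangle$ is at most the left side of (3.3). Hence $\widehat F^*\subseteq F^*$ at such points. By (3.4), $T_A^*(z)\subseteq K_A^*(z)$. Theorem 3.1 now applies. $\square$

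Assumption (3.4) is not stated in [3, Theorem 5.4], but the proof given there uses its consequence $T_A^*(z)\subseteq K_A^*(z)$. If the dual cones in that theorem are understood in the sense of (2.1), no extra assumption is needed, since $\widehat F^*\subseteq F^*$. If they are duals of local tangent cones, the theorem is false without one, as the next example shows.

**Example 3.6** Let $n=1$, $[a,b]=[0,1]$, $\alpha_0=\beta_0=0$, and

$$F\equiv\{-2,0\},\qquad M=N=\mathbb R\setminus(1,2),$$

$$Q=\big(\mathbb R\setminus(-1,0)\big)\times\mathbb R,\qquad\varphi(x,u)=x+\sin^2\pi x.$$

The trajectory $\tilde x\equiv0$ is feasible and has cost $0$. Take $T_M(0)=T_N(0)=\mathbb R$, $T_Q(0,0)=[0,\infty)\times\mathbb R$ and $x^*=v^*=0$.

Since $H_F(\cdot,\cdot,0)\equiv0$, both (3.1) and the Euler–Lagrange inclusion hold. The transversality condition holds because $(1,0)\in\partial\varphi(0,0)\cap T_Q^*(0,0)$. The qualification condition of [3], which here reads $T_Q^*\cap(-T^*_{M\times N})=\{0\}$, holds because $T^*_{M\times N}(0,0)=\{0\}$.

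Nevertheless, $x(t)=-t^2$ is feasible and has cost $-1$. The only hypothesis of Theorem 3.5 that fails is (3.4) for the set $Q$.
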